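\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cX}{\mathcal X}
\newcommand{\Sh}{\mathsf S}
\newcommand{\Ch}{\mathsf C}
\newcommand{\bd}{\mathbf d}
\newcommand{\be}{\mathbf e}
\newcommand{\bk}{\mathbf k}
\newcommand{\bv}{\mathbf v}
\newcommand{\loc}{\mathrm{loc}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\title[One control for a laminated beam with a nonlinear adhesive]
{A nonlinear adhesive makes a laminated beam locally controllable
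by one Venttsel-type boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study an undamped Timoshenko laminated beam, clamped at one end and subject
to dynamic Venttsel-type conditions at the other. The adhesive law is smooth,
vanishes at zero with nonnegative slope, and has a nonzero Taylor coefficient
of order at least two. We prove that one scalar boundary control, acting in any
fixed direction, gives local exact controllability near rest in large time.
The data must satisfy compatibility conditions of an explicit order, which is
at most four. There is no condition on the length or on the wave speeds. For a
linear adhesive the same statement fails for each of the three usual controls,
at every length and in every time. If the law is analytic, nondecreasing and
nonlinear, one control also joins any two equilibria exactly. The main step is
an observability inequality in which the adjoint state is observed through the
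nonlinearity. It is free of the resonances that obstruct the linear problem.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Model under consideration}
The laminated beam of Hansen and Spies \cite{HS} consists of two Timoshenko
layers that can slide along a thin adhesive film. Let $w$ be the deflection,
$\xi$ the effective rotation and $s$ the scaled slip. We consider
\begin{equation}\label{sys}
\begin{cases}
\rho_1w_{tt}-k(w_x+\xi+s)_x=0,&x\in(0,L),\ t>0,\\
\rho_2\xi_{tt}-b\xi_{xx}+k(w_x+\xi+s)=0,&x\in(0,L),\ t>0,\\
\rho_2s_{tt}-bs_{xx}+3k(w_x+\xi+s)+g(s)=0,&x\in(0,L),\ t>0,\\
w(0,t)=\xi(0,t)=s(0,t)=0,&t>0,\\
(w_{tt}+w_x+\xi+s)(L,t)=d_1u(t),&t>0,\\
(\xi_{tt}+\xi_x)(L,t)=d_2u(t),&t>0,\\
(s_{tt}+s_x)(L,t)=d_3u(t),&t>0.
\end{cases}
\end{equation}
The constants $L,\rho_1,\rho_2,k,b$ are positive, and $g$ is the restoring
force of the adhesive. The control $u$ is one real function, and the vector
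$\bd=(d_1,d_2,d_3)\ne0$ is fixed. The coordinate vectors
$\bd=\be_1,\be_2,\be_3$ correspond to a transverse force, a bending moment and
a force on the slip.

Bautista, Capistrano-Filho and L\'imaco \cite{BCL} introduced this control
problem with the linear law $g(s)=\gamma s$ and three independent inputs. They
conjectured that one of the inputs could be removed. We keep only one input,
and ask what the nonlinear part of the adhesive law contributes.

\medskip
\noindent\textbf{Exact controllability problem with one input:}
\emph{Given two small regular states of \eqref{sys}, is there a scalar control
that takes the first to the second, whatever the length and the material
constants are?}

\subsection{Background}
Boundary stabilization of laminated beams was studied by Wang, Xu and Yung
\cite{WXY}. Null controllability with three $L^2$ controls in the Venttsel-type
conditions, for data in the domain of the generator, is the subject of
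\cite{BCL}.\footnote{It is stated there for every $T>0$. A lower bound on $T$
is needed, because waves travel at finite speed. We take the model and the
energy space from \cite{BCL}, but use none of its theorems.}

Results with fewer controls are mostly linear. Akil, Chitour, Ghader and Wehbe
\cite{ACGW} control a Timoshenko beam by one boundary input, in spaces that
depend on arithmetic properties of the coefficients. Avdonin and de Teresa
\cite{AT} treat coupled strings under a Kalman condition and a nonresonance
condition. Lissy and Niu \cite{LN} allow two speeds, with an internal control.
For a composite beam, Ammari and Sini \cite{AS} show that one boundary force
never gives exact controllability in the energy space. As for networks of
strings \cite{DZ}, one difficulty is that frequencies of different families
come arbitrarily close, so that one input can hardly tell them apart.

Nonlinear terms can restore controllability through Coron's return method or
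through power series expansions \cite{Coron}. For the Korteweg--de Vries
equation at a critical length, they recover finitely many missing directions
\cite{CoCr,CeCr}. Beauchard and Marbach \cite{BM} recover infinitely many for a
heat equation whose nonlinearity is constructed for that purpose. Cubic
couplings with a distributed control are treated by Coron, Guerrero and Rosier
\cite{CGR} for parabolic systems and by Zhang \cite{Zhang} for two wave
equations. Zhang's work is the closest to ours. It rests on the inversion of
differential operators, and he points out that this tool cannot be used to
reduce the number of boundary controls \cite[Section 4.3]{Zhang}.

\subsection{Main results and outline of the paper}
Write $y=(w,\xi,s)$ and $q=w_x+\xi+s$. Let $H=L^2(0,L)^3\times\R^3$, with
squared norm
\[
3\rho_1\|w\|^2+3\rho_2\|\xi\|^2+\rho_2\|s\|^2+3k|w_L|^2+3b|\xi_L|^2+b|s_L|^2 .
\]
We embed $V=\{y\in H^1(0,L)^3:y(0)=0\}$ in $H$ by $y\mapsto(y,y(L))$. For
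$\gamma=g'(0)\ge0$, the form
\begin{equation}\label{form}
\int_0^L\big(3kq^2+3b\xi_x^2+bs_x^2+\gamma s^2\big)\,dx
\end{equation}
is coercive on $V$. It defines a positive self-adjoint operator $A$ on $H$ with
compact inverse and $D(A)=H^2(0,L)^3\cap V$. Put $Bu=(0,u\bd)$,
$\cJ F=((0,0,F/\rho_2),0)$ and $N(s)=g(s)-\gamma s$. Then \eqref{sys} reads
\begin{equation}\label{abs}
y_{tt}+Ay+\cJ N(s)=Bu .
\end{equation}
The state is $U=(y,y_t)\in\cH=V\times H$. We denote by $\mathcal A$ the
generator of the linear group on $\cH$.

Given $U=(y_0,y_1)$, the formal time derivatives of the uncontrolled solution
are defined by $y_{j+2}=-Ay_j-\cJ N_j$. Here $N_j$ is $\partial_t^j[N(s)]$ with
each $\partial_t^is$ replaced by the slip component of $y_i$. We call $U$
\emph{compatible of order $r$} if $y_0,\dots,y_{r-1}\in D(A)$ and $y_r\in V$,
and we then set
\[
|U|_r=\sum_{j=0}^r\|(y_j,y_{j+1})\|_{\cH}.
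\]
All data in $H_0^{r+1}(0,L)^3\times H_0^r(0,L)^3$ are compatible of order $r$.
For a linear law, the compatible data form $D(\mathcal A^r)$.

The inverse wave speeds are $a_1=\sqrt{\rho_1/k}$ and $a_2=\sqrt{\rho_2/b}$.
Throughout the paper,
\begin{equation}\label{mr}
(m,r)=\begin{cases}
(2,2)&\text{if }a_1=a_2,\\
(2,3)&\text{if }a_1\ne a_2\text{ and }d_3\ne0,\\
(3,4)&\text{if }a_1\ne a_2\text{ and }d_3=0.
\end{cases}
\end{equation}
The integer $m$ will be the time regularity of the slip.

\begin{theorem}\label{T1}
Let $L,\rho_1,\rho_2,k,b>0$ and $\bd\ne0$ be arbitrary. Let $g\in C^\infty(\R)$
satisfy $g(0)=0$, $g'(0)\ge0$ and $g^{(p)}(0)\ne0$ for some $p\ge2$, and take
the least such $p$. There is $T_0>0$ such that, for every $T\ge T_0$, there are
$\delta_0,C>0$ with the following property. If $U_0,U_T$ are compatible of order
$r$ and $|U_0|_r+|U_T|_r\le\delta_0$, then there is $u\in L^2(0,T)$ for which
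\eqref{sys} has a solution $U\in C([0,T];\cH)$ with
\[
U(0)=U_0,\qquad U(T)=U_T,\qquad
\|u\|_{L^2(0,T)}\le C\big(|U_0|_r+|U_T|_r\big)^{1/p}.
\]
\end{theorem}

The proof also works near a loaded equilibrium, and this gives motions of any
size.

\begin{theorem}\label{T2}
Let the positive constants and $\bd\ne0$ be arbitrary. Let $g$ be real analytic
on $\R$, nondecreasing and not linear, with $g(0)=0$. For each $\alpha\in\R$,
system \eqref{sys} with $u\equiv\alpha$ has a unique stationary solution
$\bar y_\alpha$. For any $\alpha,\alpha'\in\R$ there are $T>0$ and
$u\in L^2(0,T)$ that steer $(\bar y_\alpha,0)$ exactly to
$(\bar y_{\alpha'},0)$.
\end{theorem}

The nonlinearity cannot be dropped from Theorem \ref{T1}, even for a well
chosen length.

\begin{theorem}\label{T3}
Let $g(s)=\gamma s$ with $\gamma\ge0$, and let $\bd\in\{\be_1,\be_2,\be_3\}$.
For all $L,\rho_1,\rho_2,k,b>0$ and every $T>0$, some state in
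$D(\mathcal A^r)$ cannot be steered to rest in time $T$ by any
$u\in L^2(0,T)$. If $a_1=a_2$, this holds for every $\bd\ne0$.
\end{theorem}

Thus, among analytic laws with $g(0)=0$ and $g'(0)\ge0$, each one of the three
controls of \cite{BCL} gives local exact controllability in this class of data
\emph{if and only if the law is nonlinear}. The linearized system may even have
an infinite-dimensional uncontrollable part. For $g(s)=s^3$ and $\bd=\be_1$, its
component $3\xi-s$ is a free wave.

The proof of Theorem \ref{T1} starts from a large family of trajectories of the
linearized beam that leave rest and return to rest. We call them \emph{loops}.
They come from a flatness parametrization in the spirit of \cite{WR}. Along a
loop, the leading nonlinear term $s^p$ acts as a force distributed over the
whole beam. We show that the map from loops to the effect of this force has a
zero at which its derivative is onto. To prove surjectivity we linearize at
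loops that grow or decay exponentially for a while. This shifts the relevant
frequencies off the spectrum, away from the resonances. The estimate holds in
exactly the norm that the nonlinear term requires, so the ordinary implicit
function theorem suffices. Using a regular zero of the leading term is a
classical idea of geometric control \cite[Chapter 20]{AgSa}.

Section \ref{S2} contains the well-posedness theory and the analysis of the
linear system. Section \ref{S3} proves the observability inequality and the
three theorems. Section \ref{S4} gives final comments.

\section{Well-posedness theory and the linear system}\label{S2}

For the sake of Theorem \ref{T2}, we let the adhesive law depend on $x$:
\begin{equation}\label{hyp}
\begin{gathered}
g(x,s)=\gamma(x)s+s^pf(x,s),\qquad p\ge2,\quad f\in C^\infty([0,L]\times\R),\\
\gamma\ge0\ \text{ and }\ f_0:=f(\cdot,0)\not\equiv0\
\text{ are real analytic on }[0,L].
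\end{gathered}
\end{equation}
The operator $A$ is still defined by \eqref{form}, and $N(s)=s^pf(x,s)$. We set
\[
\kappa=k/b,\qquad \tau_j=a_jL,\qquad \vartheta=\tau_1+2\tau_2,\qquad
\ell=3\max(\tau_1,\tau_2).
\]

\subsection{The nonlinear system}
The map $U\mapsto(0,-\cJ N(s))$ is smooth on $\cH$, and $B$ is bounded. Hence
\eqref{abs} has a unique maximal solution, continuous in $\cH$, for each datum
in $\cH$ and each $L^2$ control \cite[Section 6.1]{Pazy}. Suppose that $u=0$
and that $U_0$ is compatible of order $r$ with $|U_0|_r$ small. Then the
solution exists on $[-1,1]$ and
\begin{equation}\label{reg}
\|U\|_{C^r([-1,1];\cH)}\le C|U_0|_r .
\end{equation}
Indeed, a $C^1$ nonlinearity and a datum in the domain of the generator give a
$C^1$ solution \cite[Theorem 6.1.5]{Pazy}. Apply this successively to the
systems solved by $(U,U_t,\dots,\partial_t^jU)$ for $j<r$, and use Gronwall's
lemma.

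\subsection{The time-harmonic system}
A function $e^{\zeta t}y(x)$, $\zeta\in\mathbb C$, solves the three linearized
equations when
\begin{equation}\label{ode}
q'=a_1^2\zeta^2w,\qquad \xi''=a_2^2\zeta^2\xi+\kappa q,\qquad
s''=(a_2^2\zeta^2+\gamma/b)s+3\kappa q .
\end{equation}
In particular $q''=a_1^2\zeta^2(q-\xi-s)$. Let $\Phi(x,\zeta)c$ be the solution
with $y(0)=0$ and $y'(0)=c\in\mathbb C^3$. For this solution define the matrix
$D(\zeta)$ by
\[
D(\zeta)c=\zeta^2y(L)+(q,\xi',s')(L).
\]
Put
\[
\Delta=a_1a_2^2\det D,\qquad Y=a_1a_2^2\,\Phi\,(\adj D)\,\bd,\qquad
\Sigma=\be_3^\top Y .
\]
These functions are analytic in $x$, entire and even in $\zeta$, and real for
real $\zeta$. By construction,
\begin{equation}\label{res}
(\zeta^2+A)Y(\cdot,\zeta)=B\Delta(\zeta).
\end{equation}
The zeros of $\Delta$ are the points $i\lambda$ such that $\lambda^2$ is an
eigenvalue of $A$. We call these nonzero real numbers $\lambda$ the
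\emph{frequencies}. Gronwall's lemma for the variables $w'\pm a_1\zeta w$,
$\xi'\pm a_2\zeta\xi$ and $s'\pm a_2\zeta s$ gives
\begin{equation}\label{growth}
(1+|\zeta|)|\Phi|+|\Phi_x|\le Ce^{\ell|\operatorname{Re}\zeta|/3}.
\end{equation}

In the next lemma, $O(\cdot)$ refers to $|\zeta|\to\infty$ in any fixed vertical
strip, uniformly in $x$. We write $\Sh_j=\sinh(\tau_j\zeta)$,
$\Ch_j=\cosh(\tau_j\zeta)$, $\Delta_0=\Sh_1\Sh_2^2$ and
\[
E=\begin{pmatrix}0&1&1\\-\kappa&0&0\\-3\kappa&0&0\end{pmatrix},\qquad
D_0=\begin{pmatrix}\Sh_1&0&0\\0&\Sh_2&0\\ \Ch_1-\Ch_2&L\Ch_2&\Sh_2\end{pmatrix}.
\]
The rows $\be_3^\top$, $\be_3^\top E$ and $\be_3^\top E^2$ are linearly
independent.

\begin{lemma}\label{strip}
There is a diagonal matrix $\Lambda(\zeta)$, whose diagonal entries are nonzero
real multiples of $\zeta$ or $\zeta^2$, with the following properties.
\begin{enumerate}
\item[(a)] $\Phi\Lambda=O(\zeta^{r-m})$ and
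$\zeta^{-3}\Delta=\Delta_0+O(\zeta^{-1})$.
\item[(b)] The row $\Theta=\be_3^\top\Phi\Lambda$ satisfies
\[
\Theta=e^{a_2\zeta x}\Theta_+(x)+e^{-a_2\zeta x}\Theta_-(x)
+(e^{a_1\zeta x}+e^{-a_1\zeta x})\Theta_0+O(\zeta^{-1}).
\]
If $a_1=a_2$, then $\Theta_\pm=\pm\frac12\be_3^\top e^{-xE/2}$ and
$\Theta_0=0$. If $a_1\ne a_2$, then $\Theta_\pm=\frac12(-1,x,\pm1)$ and
$\Theta_0=\frac12(1,0,0)$.
\item[(c)] There are a real analytic function $P\not\equiv0$ and a real number
$P_0$, with $P_0=0$ or $P_0=-P(0)$, such that
\[
8\zeta^{m-3}e^{-\vartheta\zeta}\Sigma
=P(L-x)e^{-a_2\zeta(L-x)}+P_0e^{-a_1\zeta(L-x)}+R(x,\zeta)+O(\zeta^{-1}).
\]
Here $R$ is a finite sum of terms $c(x)e^{-\zeta(t_0\pm a_jx)}$, with $c$
analytic and $t_0\pm a_jx\ge\min(\tau_1,\tau_2)$ on $[0,L]$.
\item[(d)] If $a_1\ne a_2$, then $\Gamma D\Lambda=D_0+O(\zeta^{-1})$, where
$\Gamma$ is diagonal and its diagonal entries are nonzero multiples of
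$\zeta^{-3},\zeta^{-3},\zeta^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In a vertical strip, the solution of $\phi''-a^2\zeta^2\phi=F$ with zero Cauchy
data satisfies $|\zeta\phi|+|\phi'|\le C\int_0^x|F|$. The expansions of
solutions below follow from this and Gronwall's lemma. They can be
differentiated once in $x$ at the cost of a factor $\zeta$.

\emph{Equal speeds.} System \eqref{ode} has the form
$y''+Ey'-a_2^2\zeta^2y=E_0(x)y$. The function $e^{xE/2}y$ solves a similar system
with no first-order term. Hence
\begin{equation}\label{Deq}
\Phi=\frac{\sinh(a_2\zeta x)}{a_2\zeta}e^{-xE/2}+O(\zeta^{-2}),\qquad
D=\frac{\zeta\Sh_2}{a_2}e^{-LE/2}+O(1).
\end{equation}
Take $\Lambda=a_2\zeta\,\mathrm{Id}$. Since $E$ has trace zero, (a) and (b)
follow. Moreover,
\[
\zeta^{-1}\Sigma=\Sh_2^2\sinh(a_2\zeta x)P(L-x)+O(\zeta^{-1}),\qquad
P(X)=\be_3^\top e^{XE/2}\bd .
\]
The numbers $P(0),P'(0),P''(0)$ do not all vanish. This gives (c) with $P_0=0$.

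\emph{Different speeds.} Put
\[
\varrho=\frac{a_1^2}{a_1^2-a_2^2},\qquad
\kappa_1=\frac{3\kappa}{a_1^2-a_2^2},\qquad
\kappa_2=\frac{3\kappa\varrho}{2a_2^2},\qquad v=q-\varrho(\xi+s).
\]
Then
\begin{equation}\label{veq}
v''-a_1^2\zeta^2v=-\varrho(4\kappa q+\gamma s/b),\qquad
v(0)=c_1,\quad v'(0)=-\varrho(c_2+c_3).
\end{equation}
So the system for $(v,\xi,s)$ has only bounded couplings of order zero. Using
$w=q'/(a_1\zeta)^2$, we obtain
\begin{equation}\label{Dneq}
\begin{split}
\Phi&=\diag\Big(\frac{\sinh a_1\zeta x}{a_1\zeta},
\frac{\sinh a_2\zeta x}{a_2\zeta},\frac{\sinh a_2\zeta x}{a_2\zeta}\Big)
+O(\zeta^{-2}),\\
D&=\zeta\diag(\Sh_1/a_1,\Sh_2/a_2,\Sh_2/a_2)+O(1).
\end{split}
\end{equation}
We need one more term in the last row of $\Phi$. The functions
$\tilde\xi=\xi-\kappa_1v/(3\zeta^2)$ and $\tilde s=s-\kappa_1v/\zeta^2$ satisfy
\[
\tilde\xi''-a_2^2\zeta^2\tilde\xi=\kappa\varrho(\tilde\xi+\tilde s),\qquad
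\tilde s''-a_2^2\zeta^2\tilde s=3\kappa\varrho(\tilde\xi+\tilde s)
+\gamma\tilde s/b,
\]
up to errors $O(\zeta^{-2}|(v,\xi,s)|)$.

For $c=\be_1$ we get $v=\cosh a_1\zeta x+O(\zeta^{-1})$ and
$\tilde s=-\kappa_1\zeta^{-2}\cosh a_2\zeta x+O(\zeta^{-3})$. Thus
\[
s=\kappa_1\zeta^{-2}(\cosh a_1\zeta x-\cosh a_2\zeta x)+O(\zeta^{-3}).
\]
For $c=\be_2$ we have $v=O(\zeta^{-1})$ and $\tilde s=O(\zeta^{-2})$, so
\begin{align*}
s&=\frac{3\kappa\varrho}{a_2^2\zeta^2}\int_0^x\sinh(a_2\zeta(x-x'))
\sinh(a_2\zeta x')\,dx'+O(\zeta^{-3})\\
&=\kappa_2\zeta^{-2}x\cosh a_2\zeta x+O(\zeta^{-3}).
\end{align*}
Now (b) and (d) hold with
\[
\Lambda=\diag(\zeta^2/\kappa_1,\zeta^2/\kappa_2,a_2\zeta),\qquad
\Gamma=\diag(a_1\kappa_1\zeta^{-3},a_2\kappa_2\zeta^{-3},\zeta^{-2}).
\]
Since $\det(\Gamma D\Lambda)=\zeta^{-3}\Delta$, so does (a).

Finally, $\Sigma=\Theta\adj(\Gamma D\Lambda)\,\zeta^3\Gamma\bd$. Let
$(\alpha_1,\alpha_2,\alpha_3)$ be $(0,0,d_3)$ if $d_3\ne0$, and
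$(a_1\kappa_1d_1,a_2\kappa_2d_2,0)$ otherwise. Computing $\adj D_0$ gives
\begin{align*}
\zeta^{m-3}\Sigma={}&\alpha_1\Sh_2\big[\Sh_2\cosh a_1\zeta x
-\Ch_1\sinh a_2\zeta x-\sinh a_2\zeta(L-x)\big]\\
&+\alpha_2\Sh_1\big[\Sh_2\,x\cosh a_2\zeta x-L\Ch_2\sinh a_2\zeta x\big]
+\alpha_3\Sh_1\Sh_2\sinh a_2\zeta x+O(\zeta^{-1}).
\end{align*}
Expanding in exponentials yields (c), with $P_0=\alpha_1$ and
$P(X)=\alpha_3-\alpha_1-\alpha_2X$.
\end{proof}

For large $\operatorname{Re}\zeta$, the slip concentrates near $x=L$ in a
layer of one sign.

\begin{lemma}\label{layer}
There are an integer $n_0$, a number $c_0>0$ and a continuous real function
$\Pi$ without zeros on $(0,\infty)$ such that the following holds. For
$\zeta=\nu+i\lambda$ with $\nu>0$, put
\[
\Pi_\zeta(X)=\nu^{n_0}\,\Sigma(L-X/\nu,\zeta)/\Delta(\zeta),\qquad
0\le X\le\nu L .
\]
For fixed $\lambda\in\R$ and $\nu\to\infty$, one has $\Pi_\zeta\to\Pi$ pointwise
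and $|\Pi_\zeta(X)|\le C_\lambda e^{-c_0X}$.
\end{lemma}

\begin{proof}
The function $(w,\xi,s)=Y/\Delta$ solves \eqref{ode}, with $q'=\xi=s=0$ at $x=0$
and
\[
a_1^{-2}q'+q=d_1,\qquad \zeta^2\xi+\xi'=d_2,\qquad \zeta^2s+s'=d_3
\qquad\text{at }x=L.
\]
Use the variable $X=\nu(L-x)$. Let $G_j$ be the Green operator of
$-\partial_X^2+a_j^2(\zeta/\nu)^2$ on $(0,\nu L)$, with the homogeneous boundary
conditions of $q$ for $j=1$ and those of $\xi$ for $j=2$. Then
\begin{align*}
q&=a_1d_1\nu^{-1}\eta_1+a_1^2(\zeta/\nu)^2G_1(\xi+s),\\
\xi&=\nu^{-2}\big(d_2\eta_2-\kappa G_2q\big),\qquad
s=\nu^{-2}\big(d_3\eta_2-G_2(3\kappa q+\gamma s/b)\big).
\end{align*}
Here $\eta_j$ solves the homogeneous scalar equation and carries the boundary
datum. By the explicit formulas, $\eta_j\to e^{-a_jX}$ and
$|\eta_j|\le Ce^{-a_jX}$, and the kernel of $G_j$ is bounded by
$Ce^{-a_j|X-X'|}$. The kernel of $G_1$ converges to that of the Neumann Green
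operator $G_N$ of $-\partial_X^2+a_1^2$ on $(0,\infty)$. The kernel of $G_2$
converges to that of the Dirichlet Green operator $G_D$ of
$-\partial_X^2+a_2^2$. Both limit kernels are positive.

Fix $0<c_0<\min(a_1,a_2)$. The $G_j$ are uniformly bounded for the norm
$\sup e^{c_0X}|\cdot|$. In that norm, therefore, $\xi,s=O(\nu^{-2})$ and
$q=O(|d_1|\nu^{-1}+\nu^{-2})$. Substituting again and using dominated
convergence, we find
\[
\begin{array}{ll}
\nu^2s\to d_3e^{-a_2X}&\text{if }d_3\ne0,\\[2pt]
\nu^3s\to-3\kappa a_1d_1\,G_D(e^{-a_1X})&\text{if }d_3=0,\ d_1\ne0,\\[2pt]
\nu^4s\to-3\kappa a_1^2d_2\,G_DG_N(e^{-a_2X})&\text{if }d_3=d_1=0.
\end{array}
\]
In each case the left side is bounded in the weighted norm.
\end{proof}

\subsection{The homogeneous system}
A \emph{symbol of order $j$} is an entire function $M$, possibly matrix valued,
such that $|M(\zeta)|\le C(1+|\zeta|)^Ce^{l|\operatorname{Re}\zeta|}$ for some
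$l$, and $M=O(|\zeta|^j)$ on $i\R$. By the Paley--Wiener--Schwartz theorem,
$M(\partial_t)$ is the convolution with a distribution supported in $[-l,l]$.
It maps $e^{\zeta t}$ to $M(\zeta)e^{\zeta t}$, and $H^{\sigma+j}_\loc(\R)$
continuously to $H^\sigma_\loc(\R)$. By \eqref{growth}, we may take $l=\ell$ for
$\Phi\Lambda$, $\Delta$ and $Y$.

We use two elementary estimates. In both, $J$ and $J'$ are bounded open
intervals and $J''$ is a sufficiently large one. First, let $M$ be a symbol with
$M=\zeta^j(M_0+O(\zeta^{-1}))$ on $i\R$, where $j\ge1$ and $M_0(\partial_t)$ is a
finite combination of translations. If $\bar J\subset J'$, then
\begin{equation}\label{ell}
\|M_0(\partial_t)v\|_{L^2(J)}\le
C\big(\|M(\partial_t)v\|_{H^{-j}(J')}+\|v\|_{H^{-1}(J'')}\big).
\end{equation}
This holds because $\partial_t^j$ is elliptic and $M-\zeta^jM_0$ has order
$j-1$. Second, if $|J'|>2\vartheta$, then for every $J$
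\begin{equation}\label{rec}
\|v\|_{L^2(J)}\le
C\big(\|v\|_{L^2(J')}+\|\Delta_0(\partial_t)v\|_{L^2(J'')}\big).
\end{equation}
Indeed, $8\Delta_0(\partial_t)v$ equals $v(t+\vartheta)-v(t-\vartheta)$ plus
finitely many strictly intermediate translates. So $J'$ can be enlarged
repeatedly by a fixed step. Difference operators are used in a similar way in
\cite{DZ}.

Consider now a finite sum $\varphi=\sum_\lambda e^{i\lambda t}\varphi_\lambda$
over frequencies, with $A\varphi_\lambda=\lambda^2\varphi_\lambda$. These are
our adjoint states. We write $\theta$ and $\theta_\lambda$ for the slip
components of $\varphi$ and $\varphi_\lambda$. Negative powers of $\partial_t$
act on such sums termwise. Define $z=\sum e^{i\lambda t}z_\lambda$ by
$\varphi_x(0,\cdot)=\Lambda(\partial_t)\partial_t^mz$. Then
\begin{equation}\label{zrep}
\begin{gathered}
\varphi=(\Phi\Lambda)(x,\partial_t)\partial_t^mz,\qquad
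\theta=\Theta(x,\partial_t)\partial_t^mz,\\
(D\Lambda)(\partial_t)z=0,\qquad \Delta(\partial_t)z=0 .
\end{gathered}
\end{equation}
With $I=(-\ell-2,\ell+2)$, put
\[
\|\varphi\|_Z=\|z\|_{L^2(I)},\qquad
\|\varphi\|_{-r}^2=\sum_\lambda|\lambda|^{-2r}\|\varphi_\lambda\|_H^2 .
\]

\begin{lemma}\label{norms}
For every bounded interval $J$ and every finite sum $\varphi$,
\[
\|\varphi\|_{-r}\le C\|\varphi\|_Z,\qquad
\|\partial_t^{-2}z\|_{L^\infty(\R)}\le C\|\varphi\|_{-r},\qquad
\|z\|_{L^2(J)}\le C_J\|\varphi\|_Z .
\]
\end{lemma}

\begin{proof}
The eigenspaces are orthogonal and the frequencies stay away from zero. Hence
$\|\varphi\|_{-r}\le C\|\partial_t^{-r}\varphi\|_{L^2(0,1;H)}$. By Lemma
\ref{strip}(a), $\zeta^{m-r}\Phi\Lambda$ is a symbol of order zero, uniformly in
$x\in[0,L]$. With \eqref{zrep}, this gives the first inequality.

The multiplier $(L-x)\varphi_x$ bounds $\|\varphi_x(0,\cdot)\|_{L^2(t,t+1)}$ by
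the energy norm of $\varphi$, uniformly in $t$. Apply this to
$\partial_t^{-j}\varphi$ with $j\ge m+2\ge r+1$, whose energy norm is at most
$C\|\varphi\|_{-r}$. It follows that $\partial_t^{-1}z$ and $\partial_t^{-2}z$
are bounded by $C\|\varphi\|_{-r}$ in each $L^2(t,t+1)$. This gives the second
inequality, and also $\|z\|_{H^{-1}(J)}\le C_J\|\varphi\|_{-r}$.

By \eqref{ell} with $M=\Delta$, the function $\Delta_0(\partial_t)z$ is now
bounded by $C_J\|\varphi\|_Z$ in each $L^2(J)$. The third inequality follows
from \eqref{rec}.
\end{proof}

Let $Z$ be the Hilbert space obtained by completing the real finite sums for
$\|\cdot\|_Z$. By Lemma \ref{norms}, time translations are isomorphisms of $Z$.
Each $\varphi\in Z$ has coefficients $\varphi_\lambda,z_\lambda$ and a function
$z\in L^2_\loc(\R)^3$, and \eqref{zrep} extends in the sense of distributions.
Moreover, $z$ is the second derivative of a uniformly almost periodic function
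with Fourier coefficients $(i\lambda)^{-2}z_\lambda$. In particular, $\varphi=0$
if all its coefficients vanish. Also, if $M$ is a symbol and
$M(\partial_t)z=0$ on $\R$, then $M(i\lambda)z_\lambda=0$ for all $\lambda$, as
one sees by convolving with test functions.

\subsection{The nonhomogeneous system}
Let $J$ be a bounded open interval. For a real $h\in H_0^3(J)$, extended by
zero, define the \emph{loop}
\[
y_h=Y(x,\partial_t)h,\qquad s_h=\Sigma(x,\partial_t)h,\qquad
u_h=\Delta(\partial_t)h .
\]
These functions vanish at times whose distance from $J$ exceeds $\ell$. The
symbols $Y,Y_x,\Delta,\Sigma$ have orders $1,2,3,3-m$, uniformly in $x$. Hence
\begin{equation}\label{loop}
y_h\in H^2(\R;H)\cap H^1(\R;V),\quad u_h\in L^2(\R),\quad
s_h\in C([0,L];H^m(\R)),
\end{equation}
with norms at most $C\|h\|_{H^3}$. Continuity in $x$ follows from dominated
convergence on the Fourier side. By \eqref{res},
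$\partial_t^2y_h+Ay_h=Bu_h$.

For a source $G$ with compact support in time, set
$\cL_G(\varphi)=\int_\R\langle G,\varphi\rangle_H\,dt$. Let $G\in H_0^r(J;H)$
and $F\in C([0,L];H_0^m(J))$. Integration by parts in time gives
\begin{equation}\label{dual}
\begin{split}
|\cL_G(\varphi)|&\le C_J\|G\|_{H^r(J;H)}\|\varphi\|_{-r},\\
|\cL_{\cJ F}(\varphi)|&=\Big|\iint\partial_t^mF\;\Theta(x,\partial_t)z\,dx\,dt\Big|
\le C_J\|F\|_{C([0,L];H^m(J))}\|\varphi\|_Z ,
\end{split}
\end{equation}
because $\Theta$ has order zero. So both functionals belong to the dual $Z'$.
Testing against finite sums also gives the usual criterion: if
$y_{tt}+Ay=G+\cJ F$ and $y$ is at rest before $J$, then
\begin{equation}\label{crit}
y\text{ is at rest after }J\quad\Longleftrightarrow\quad\cL_G+\cL_{\cJ F}=0 .
\end{equation}

\section{Controllability properties}\label{S3}

Since $C([0,L];H^m(\R))$ is a Banach algebra, \eqref{loop} and \eqref{dual}
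show that
\[
Q(h)=\cL_{\cJ(f_0s_h^p)},\qquad\text{that is,}\qquad
\langle Q(h),\varphi\rangle=\iint f_0\,s_h^p\,\theta\,dx\,dt,
\]
defines a continuous homogeneous polynomial $Q:H_0^3(J)\to Z'$ for every bounded
$J$. It describes the leading effect of the nonlinearity along a loop.

\subsection{Observability inequality}

\begin{proposition}\label{obs}
There are a bounded interval $J$, a function $\bar h\in C_c^\infty(J)$ and $C>0$
such that
\begin{equation}\label{obsineq}
\|\varphi\|_Z\le C\sup_{h\in H_0^3(J),\ \|h\|_{H^3}\le1}
\Big|\iint f_0\,s_{\bar h}^{p-1}s_h\,\theta\,dx\,dt\Big|
\qquad\text{for all }\varphi\in Z .
\end{equation}
Equivalently, $Q'(\bar h):H_0^3(J)\to Z'$ is onto.
\end{proposition}

\begin{proof}
\emph{Step 1: exponential loops.} For each integer $\nu\ge1$ and each sign,
choose an open interval $I_\nu^\pm$ of length $2\ell+1$ and a function
$h_\nu^\pm\in C_c^\infty(\R)$ equal to $e^{\pm\nu t}$ within distance $2\ell+1$
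of $I_\nu^\pm$. Place them so that all the supports are disjoint. We claim that
$\bar h_n=\sum_{\nu\le n}(h_\nu^++h_\nu^-)$ works for some $n$, with $J$ any
bounded interval containing its support.

Suppose not. Then there are $\varphi^n\in Z$ of norm one for which the supremum
in \eqref{obsineq}, with $\bar h=\bar h_n$, is at most $1/n$. The associated
functions $z^n$ are bounded in $L^2_\loc(\R)$. After extraction,
$\varphi^n\rightharpoonup\varphi$ in $Z$.

Write $\mu=(p-1)\nu$ and set
\[
W_\nu(x)=f_0(x)\,\Pi_\nu(\nu(L-x))^{p-1},\qquad
K_\nu^\pm(\zeta)=\zeta^m\int_0^LW_\nu(x)\Sigma(x,\mu\pm\zeta)\Theta(x,\zeta)\,dx .
\]
The row $K_\nu^\pm$ is a symbol of order three. Let $n\ge\nu$ and
$h\in C_c^\infty(I_\nu^\pm)$. On the support of $s_h$ we have
$s_{\bar h_n}=\Sigma(x,\nu)e^{\pm\nu t}$. So, up to a nonzero factor depending
only on $\nu$, the integral in \eqref{obsineq} equals
\[
\iint W_\nu e^{\pm\mu t}s_h\theta^n\,dx\,dt
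=\int h(t)e^{\pm\mu t}\,K_\nu^\pm(\partial_t)z^n\,dt .
\]
For finite sums this identity follows from the evenness of $\Sigma$, and it
extends to $Z$ by density. We conclude that, for each $\nu$,
\begin{equation}\label{Kzero}
K_\nu^\pm(\partial_t)z^n\to0\quad\text{in }H^{-3}(I_\nu^\pm)
\quad\text{as }n\to\infty .
\end{equation}

\emph{Step 2: the weak limit is zero.} The distribution
$v=K_\nu^+(\partial_t)z$ vanishes on $I_\nu^+$ and satisfies
$\Delta(\partial_t)v=0$. Write $v=v_-+v_+$, with supports to the left and to the
right of $I_\nu^+$. Since $|I_\nu^+|>2\ell$, the distributions
$\Delta(\partial_t)v_\pm$ have disjoint supports, so both vanish. By Titchmarsh's
theorem, the left endpoints of supports add under convolution, and so do the
right endpoints \cite[Theorem 4.3.3]{Hor}. Applied after a cutoff, it gives
$v_\pm=0$.

Hence $K_\nu^+(i\lambda)z_\lambda=0$ for every frequency $\lambda$. This means
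that
\[
\int_0^Lf_0(x)\theta_\lambda(x)\,\Pi_\nu(\nu(L-x))^{p-1}\,
\Pi_{\mu+i\lambda}(\mu(L-x))\,dx=0\qquad\text{for all }\nu\ge1 .
\]
Suppose $\theta_\lambda\not\equiv0$. By analyticity,
$f_0\theta_\lambda=c(L-x)^j+O((L-x)^{j+1})$ for some $j\ge0$ and $c\ne0$.
Multiply the integral by $\nu^{j+1}$ and let $\nu\to\infty$. Lemma \ref{layer}
gives
\[
c\int_0^\infty X^j\,\Pi(X)^{p-1}\,\Pi((p-1)X)\,dX=0,
\]
which is impossible because $\Pi$ has one sign. So the eigenfunction
$\varphi_\lambda$ has zero slip. Then \eqref{ode} gives successively $q=0$,
$w=0$ and $\xi=0$. Thus $\varphi=0$, and $z^n\to0$ in $H^{-1}_\loc(\R)$.

\emph{Step 3: principal parts.} In the rest of the proof, limits as
$n\to\infty$ are in $L^2_\loc(\R)$ unless stated otherwise. By \eqref{zrep},
\eqref{ell} and Lemma \ref{strip},
\begin{equation}\label{free}
\Delta_0(\partial_t)z^n\to0,\qquad\text{and}\qquad
D_0(\partial_t)z^n\to0\ \text{ if }a_1\ne a_2 .
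\end{equation}
Fix $\nu$ and insert Lemma \ref{strip}(b),(c) in $K_\nu^\pm$, for
$\zeta\in i\R$. Any term that still contains a factor $e^{c\zeta x}$ with
$c\ne0$ is of lower order, by one integration by parts. Hence
\begin{gather*}
K_\nu^\pm(\zeta)=\tfrac18(\pm1)^{3-m}e^{\vartheta(\mu\pm\zeta)}\zeta^3
\big(M_\nu^\pm(\zeta)+O(\zeta^{-1})\big),\\
M_\nu^\pm(\zeta)=\bk_\nu^\pm e^{\mp\tau_2\zeta}+\bk_\nu^0e^{\mp\tau_1\zeta}
+R_\nu^\pm(\zeta),
\end{gather*}
where
\begin{align*}
\bk_\nu^\pm&=\int_0^LW_\nu(x)P(L-x)e^{-a_2\mu(L-x)}\Theta_\mp(x)\,dx,\\
\bk_\nu^0&=P_0\Theta_0\int_0^LW_\nu(x)e^{-a_1\mu(L-x)}dx .
\end{align*}
The operator $R_\nu^\pm(\partial_t)$ is a combination of finitely many
translations that do not depend on $\nu$. Its coefficients are
$O(e^{-\mu\min(\tau_1,\tau_2)})$ as $\nu\to\infty$.

By \eqref{Kzero} and \eqref{ell}, $M_\nu^\pm(\partial_t)z^n\to0$ in $L^2$ of an
interval of length greater than $2\vartheta$. By \eqref{free},
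$\Delta_0(\partial_t)M_\nu^\pm(\partial_t)z^n\to0$. So \eqref{rec} yields
\begin{equation}\label{Mzero}
M_\nu^\pm(\partial_t)z^n\to0\quad\text{in }L^2_\loc(\R),\qquad
\text{for every }\nu .
\end{equation}
The position of $I_\nu^\pm$ no longer matters, and we can let $\nu\to\infty$.

\emph{Step 4: strong convergence.} Let $j$ be the order of vanishing of
$f_0(x)P(L-x)$ at $x=L$. Write
$\Theta_\mp(L-X)=\bv_0^\pm+\bv_1^\pm X+\bv_2^\pm X^2+O(X^3)$. Lemma \ref{layer}
gives
\begin{equation}\label{kexp}
\nu^{j+1}\bk_\nu^\pm=\sum_{i=0}^2\nu^{-i}(\beta_i+o(1))\bv_i^\pm+O(\nu^{-3}).
\end{equation}
Here the $o(1)$ terms are scalars, and $\beta_i$ is a fixed nonzero multiple of
\[
\int_0^\infty X^{i+j}\,\Pi(X)^{p-1}e^{-a_2(p-1)X}\,dX\ne0 .
\]
If $P_0\ne0$, then $P(0)=-P_0$, so $j$ is the order of vanishing of $f_0$. The
same lemma then gives $\nu^{j+1}\bk_\nu^0\to-\varkappa\beta_0\Theta_0$ with
$\varkappa>0$. If $P_0=0$, this holds with $\varkappa=0$.

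Suppose $a_1=a_2$, so that $\bk_\nu^0=0$. The formula
$\mathcal N(\bv)=\limsup_n\|\bv z^n\|_{L^2(I)}$ defines a finite seminorm on row
vectors. By \eqref{Mzero}, $\mathcal N(\bk_\nu^+)$ is exponentially small in
$\nu$. So \eqref{kexp} gives successively $\mathcal N(\bv_0^+)=0$,
$\mathcal N(\bv_1^+)=0$ and $\mathcal N(\bv_2^+)=0$. These three rows are
nonzero multiples of $\be_3^\top E^ie^{-LE/2}$, $i=0,1,2$, and form a basis.
Hence $z^n\to0$ in $L^2(I)$.

Suppose $a_1\ne a_2$. Multiply \eqref{Mzero} by $\nu^{j+1}$. The coefficients
converge as $\nu\to\infty$, and $(z^n)$ is bounded in $L^2_\loc$. Therefore
\begin{equation}\label{traces}
(-z_1^n+Lz_2^n\mp z_3^n)(t\mp\tau_2)-\varkappa z_1^n(t\mp\tau_1)\to0 .
\end{equation}
With $\Sh_j,\Ch_j$ evaluated at $\partial_t$, the mean of these two relations is
\[
-(\varkappa\Ch_1+\Ch_2)z_1^n+L\Ch_2z_2^n+\Sh_2z_3^n\to0 .
\]
Subtract it from the last row of $D_0(\partial_t)z^n\to0$. We get
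$(1+\varkappa)\Ch_1z_1^n\to0$, where $1+\varkappa>0$. The first row gives
$\Sh_1z_1^n\to0$. Since $\Ch_1+\Sh_1$ is a translation, $z_1^n\to0$. Then
\eqref{traces} gives $z_2^n\to0$ and $z_3^n\to0$.

In both cases we contradict $\|\varphi^n\|_Z=1$.
\end{proof}

\subsection{A loop whose leading nonlinear effect vanishes}
We now cancel $Q(\bar h)$ by adding later loops. Using the free evolution to
turn a reachable direction is an idea from the Korteweg--de Vries problem
\cite{CeCr}. Here all the modes must be turned at once.

\begin{proposition}\label{zero}
There are a bounded interval $J_*$ and $h_*\in H_0^3(J_*)$ such that $Q(h_*)=0$
and $Q'(h_*):H_0^3(J_*)\to Z'$ is onto.
\end{proposition}

\begin{proof}
Take $J$ and $\bar h$ from Proposition \ref{obs}, and put
$Q^t=Q(\bar h(\cdot-t))$. By the submersion theorem in Hilbert spaces, there is
$\eta>0$ such that every point within distance $3\eta$ of $Q^0$ equals $Q(h)$
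for some $h\in H_0^3(J)$ with $Q'(h)$ onto.

The source $f_0s_{\bar h}^p$ is smooth in time. By \eqref{dual}, $Q^0$ is
therefore continuous for $\|\cdot\|_{-r}$. Time translation multiplies
$\varphi_\lambda$ by $e^{i\lambda t}$. Truncating in $\lambda$ and using Lemma
\ref{norms}, we see that $t\mapsto Q^t\in Z'$ is a uniform limit of
trigonometric polynomials with no constant term. So it is almost periodic and
has mean zero.

The set $\mathcal E=\{t>0:\|Q^t-Q^0\|<\eta\}$ thus has positive lower density.
Put $\mathcal E_l=\mathcal E\cap(0,l)$. As $l\to\infty$,
\[
\frac1{|\mathcal E_l|}\int_{(0,l)\setminus\mathcal E}Q^t\,dt
=-\frac1{|\mathcal E_l|}\int_{\mathcal E_l}Q^t\,dt+o(1).
\]
For large $l$, the right side is at distance less than $2\eta$ from $-Q^0$.
Approximating the left side by a finite sum, we find $c_i>0$ and $t_i>0$ with
\[
\Big\|Q^0+\sum_ic_iQ^{t_i}\Big\|<3\eta .
\]
By almost periodicity, each $t_i$ can be replaced by an arbitrarily large time
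while this inequality is kept. So we may assume that the intervals $J$ and
$J+t_i$ are at mutual distances greater than $2\ell$.

Choose $h\in H_0^3(J)$ with $Q(h)=-\sum c_iQ^{t_i}$ and $Q'(h)$ onto. Set
$h_*=h+\sum c_i^{1/p}\bar h(\cdot-t_i)$, and let $J_*$ contain all these
intervals. The loops in this sum have disjoint supports in time. Hence
$Q(h_*)=0$, and $Q'(h_*)$ agrees with $Q'(h)$ on $H_0^3(J)$.
\end{proof}

\subsection{Proofs of Theorems \ref{T1} and \ref{T2}}
Both follow from a statement about joining two small trajectories.

\begin{proposition}\label{glue}
Assume \eqref{hyp}. There is $T_0>2$ such that, for each $T\ge T_0$, there are
$\delta_1,C>0$ with the following property. Let $y^0$ and $y^T$ solve
\eqref{abs} on $[0,1]$ and $[T-1,T]$, with $L^2$ controls $u^0$ and $u^T$.
Suppose that
\[
\delta:=\|(y^0,y^0_t)\|_{C^r([0,1];\cH)}+\|(y^T,y^T_t)\|_{C^r([T-1,T];\cH)}
\le\delta_1 .
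\]
Then some $u\in L^2(0,T)$ steers $(y^0,y^0_t)(0)$ to $(y^T,y^T_t)(T)$, and
\[
\|u\|_{L^2}\le\|u^0\|_{L^2}+\|u^T\|_{L^2}+C\delta^{1/p}.
\]
\end{proposition}

\begin{proof}
Translate $J_*$ and $h_*$, and choose $T_0$, so that all loops with
$h\in H_0^3(J_*)$ are supported in $(1,T_0-1)$. Let
$\chi\in C_c^\infty([0,1))$ satisfy $0\le\chi\le1$ and $\chi=1$ on
$[0,\frac12]$. Put
\[
\hat y=\chi(t)y^0+\chi(T-t)y^T,\qquad \hat u=\chi(t)u^0+\chi(T-t)u^T .
\]
On $[0,1]$, the error $\hat G=\hat y_{tt}+A\hat y+\cJ N(\hat s)-B\hat u$ equals
\[
2\chi'y^0_t+\chi''y^0+\cJ\big(N(\chi s^0)-\chi N(s^0)\big).
\]
It has a similar form on $[T-1,T]$ and vanishes in between. So $\hat G$ is
supported in $[\frac12,T-\frac12]$ and $\|\hat G\|_{H^r(0,T;H)}\le C\delta$.
Set
\[
\cX=C([0,L];H^m(0,T)),\qquad\cX_0=C([0,L];H_0^m(0,T)).
\]
Since $r\ge m$, we also have $\|\hat s\|_\cX\le C\delta$.

For $F\in\cX_0$ and $G\in H_0^r(0,T;H)$, let $\tilde y$ solve
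\[
\tilde y_{tt}+A\tilde y=-G-\cJ F,\qquad\tilde y(0)=\tilde y_t(0)=0 .
\]
Differentiating Duhamel's formula shows that $\tilde y\in C^m([0,T];V)$, and
that its derivatives up to order $m$ vanish at $t=0$. Thus its slip
$\tilde s\in\cX$ depends linearly and continuously on $(F,G)$.

Let $\psi(t)$ be smooth, equal to one on $[0,T-\frac12]$ and to zero near $T$.
Put $N_\varepsilon(v)=v^pf(x,\varepsilon v)$. We solve
\begin{equation}\label{ift}
\begin{cases}
F-\psi\big[N_\varepsilon(\sigma+s_h+\varepsilon^{p-1}\tilde s)
-N_\varepsilon(\sigma)\big]=0,\\
\cL_G+\cL_{\cJ F}=0
\end{cases}
\end{equation}
for $(h,F)\in H_0^3(J_*)\times\cX_0$, with parameters
$(\varepsilon,\sigma,G)\in\R\times\cX\times H_0^r(0,T;H)$. Composition with a
smooth function is a smooth map on the algebra $\cX$. The bracket is the product
of $s_h+\varepsilon^{p-1}\tilde s$ and an element of $\cX$. Hence the left
sides of \eqref{ift} define a $C^1$ map into $\cX_0\times Z'$.

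When the parameters vanish, $(h_*,f_0s_{h_*}^p)$ is a solution. Since $p\ge2$,
the derivative in $(h,F)$ at this point is
\[
(h,F)\longmapsto\big(F-pf_0s_{h_*}^{p-1}s_h,\ \cL_{\cJ F}\big).
\]
By Proposition \ref{zero}, it is an isomorphism from
$(\ker Q'(h_*))^\perp\times\cX_0$ onto $\cX_0\times Z'$. By the implicit
function theorem, there is $\eta>0$ such that \eqref{ift} has a solution with
$\|h-h_*\|_{H^3}\le1$ whenever $|\varepsilon|,\|\sigma\|,\|G\|\le\eta$.

We may assume $\delta>0$. Take
\[
\varepsilon=C_1\delta^{1/p},\qquad\sigma=\hat s/\varepsilon,\qquad
G=\hat G/\varepsilon^p .
\]
First fix $C_1$ so large that $\|G\|\le\eta$. Then fix $\delta_1$ so small that
$\varepsilon\le\eta$ and $\|\sigma\|\le\eta$.

By \eqref{crit}, $\tilde y(T)=\tilde y_t(T)=0$. On $[T-\frac12,T]$ we have $G=0$
and $s_h=0$, so $|F|\le C|\tilde s|$ there. Gronwall's lemma, applied backwards
from $T$, gives $\tilde y=0$ on that interval. The factor $\psi$ can therefore
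be removed from \eqref{ift}, and
\[
\varepsilon^pF=N(\hat s+\varepsilon s_h+\varepsilon^p\tilde s)-N(\hat s).
\]
It follows that $y=\hat y+\varepsilon y_h+\varepsilon^p\tilde y$ solves
\eqref{abs} with $u=\hat u+\varepsilon u_h$. It has the required states at $0$
and $T$, and the bound on $u$ follows from \eqref{loop}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
By Taylor's formula, \eqref{hyp} holds with constant $\gamma$ and $f_0$. Apply
Proposition \ref{glue} to the uncontrolled solutions that pass through $U_0$ at
time $0$ and through $U_T$ at time $T$, and use \eqref{reg}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
Let $\mathfrak a$ be the form \eqref{form} with $\gamma=0$. The stationary
solutions are the critical points on $V$ of
\[
\tfrac12\mathfrak a(y)+\int_0^L\!\!\int_0^{s(x)}g(\sigma)\,d\sigma\,dx
-\langle B\alpha,y\rangle_H .
\]
This functional is strictly convex and coercive, so it has exactly one critical
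point $\bar y_\alpha$. Since $g$ is nondecreasing,
\[
\mathfrak a(\bar y_\alpha-\bar y_{\alpha'})\le
\langle B(\alpha-\alpha'),\bar y_\alpha-\bar y_{\alpha'}\rangle_H ,
\]
and hence $\|\bar y_\alpha-\bar y_{\alpha'}\|_V\le C|\alpha-\alpha'|$. Also,
$\bar y_\alpha$ solves an analytic ordinary differential equation, so it is
analytic on $[0,L]$.

The difference $y-\bar y_\alpha$ solves the system with control $u-\alpha$ and
adhesive law $g(\bar s_\alpha(x)+s)-g(\bar s_\alpha(x))$. This law satisfies
\eqref{hyp}. Indeed, take $\gamma=g'(\bar s_\alpha)\ge0$ and the least $p\ge2$
such that $g^{(p)}(\bar s_\alpha)\not\equiv0$. Such a $p$ exists because $g$ is
analytic and not linear.

Apply Proposition \ref{glue} to the constant trajectories $0$ and
$\bar y_{\alpha'}-\bar y_\alpha$. It shows that, for $\alpha'$ close to $\alpha$,
each of the two equilibria can be steered to the other. Mutual reachability is
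thus an equivalence relation on $\R$ with open classes. Since $\R$ is connected,
there is only one class.
\end{proof}

\subsection{Proof of Theorem \ref{T3}}
Here $\gamma$ is constant and $N=0$. The linear results of Section \ref{S2} do
not involve $f$, so they apply. Suppose that every state in $D(\mathcal A^r)$
can be steered to rest in time $T$. By the closed graph theorem and duality,
\begin{equation}\label{linobs}
\|\varphi\|_{-r}\le C\|B^*\varphi\|_{L^2(0,T)}
\end{equation}
for all finite sums $\varphi$, real or complex. Since $B^*$ is scalar, the
eigenvalues of $A$ are simple. So $\adj D\ne0$ at each zero of $\Delta$. The
poles of $D^{-1}$ are simple, because $D^{-1}c$ is the derivative at $x=0$ of
$(\zeta^2+A)^{-1}(0,c)$. Hence the zeros of $\Delta$ are simple.

\emph{Step 1: clusters of three frequencies.} By Dirichlet's approximation
theorem, there is a sequence $\omega\to\infty$ such that
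\[
\tau_2\omega=\pi n_2,\qquad\tau_1\omega=\pi n_1+O(\omega^{-1}),
\]
with even integers $n_1,n_2$. By Lemma \ref{strip}(a) and Rouch\'e's theorem,
$\Delta$ has exactly three zeros $\zeta_1,\zeta_2,\zeta_3$ in a disc of small
fixed radius about $i\omega$. By \eqref{Deq} or \eqref{Dneq},
$\zeta_j=i\omega+O(\omega^{-1})$, and $D=O(1)$ whenever
$\zeta=i\omega+O(\omega^{-1})$. The maximum principle, applied to
$\Delta/\prod_j(\zeta-\zeta_j)$ and to its reciprocal, gives on the disc
\begin{equation}\label{factor}
|\Delta(\zeta)|\asymp\omega^3\prod_{j=1}^3|\zeta-\zeta_j| .
\end{equation}

Let $\phi_j$ be the corresponding normalized eigenfunctions. Put
$b_j=B^*\phi_j\ne0$ and $\pi_j=\prod_{l\ne j}(\zeta_j-\zeta_l)$, and take
$\varphi=\sum_je^{\zeta_jt}\phi_j/(b_j\pi_j)$. Then $B^*\varphi$ is a second
divided difference of $\zeta\mapsto e^{\zeta t}$ at imaginary points, so
$|B^*\varphi|\le t^2/2$. By \eqref{linobs}, $|b_j\pi_j|\ge c\,\omega^{-r}$.
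Taking residues in $Y/\Delta=(\zeta^2+A)^{-1}B$ and using \eqref{factor}, we get
\[
\|Y(\cdot,\zeta_j)\|_H=\frac{|\Delta'(\zeta_j)b_j|}{2|\zeta_j|}
\ge c\,\omega^{2-r}.
\]
Since $\Phi=O(\omega^{-1})$, this implies
\begin{equation}\label{lower}
|(\adj D(\zeta_j))\,\bd|\ge c\,\omega^{3-r},\qquad j=1,2,3 .
\end{equation}
If $a_1=a_2$, then $r=2$, and this contradicts $D(\zeta_j)=O(1)$.

\emph{Step 2: the coupling cancels when $a_1\ne a_2$.} We claim that
\begin{equation}\label{off}
D_{12},D_{13},D_{21},D_{31}=O(\omega^{-2})\qquad
\text{for }\zeta=i\omega+O(\omega^{-1}).
\end{equation}
By \eqref{ode} and \eqref{veq}, the vector $\Psi=(v,\xi,s)$ solves
$\Psi''=\mathsf M\Psi$, where $\mathsf M-\zeta^2\diag(a_1^2,a_2^2,a_2^2)$ is a
constant matrix. A change of basis $\mathrm{Id}+O(\omega^{-2})$ makes
$\mathsf M$ block diagonal, with blocks of sizes one and two. In the new basis,
\[
L\mathsf M^{1/2}=i\pi\diag(n_1,n_2,n_2)+O(\omega^{-1}),
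\]
and the two terms commute. Hence the matrices
\[
\cosh(L\mathsf M^{1/2})-\mathrm{Id},\qquad
\mathsf M^{-1/2}\sinh(L\mathsf M^{1/2}),\qquad
\mathsf M^{1/2}\sinh(L\mathsf M^{1/2})
\]
are $O(\omega^{-2})$, $O(\omega^{-2})$ and $O(1)$. In the original basis, their
off-diagonal blocks are smaller by a further factor $\omega^{-2}$.

For the first column of $\Phi$, we have $\Psi(0)=\be_1$ and $\Psi'(0)=0$. So
$(\xi,s)(L)=O(\omega^{-4})$ and $(\xi',s')(L)=O(\omega^{-2})$, which bounds
$D_{21}$ and $D_{31}$. For the other two columns, $\Psi(0)=0$. So
$\Psi(L)=O(\omega^{-2})$ and $\Psi'(L)=\Psi'(0)+O(\omega^{-2})$. Since
$q'(0)=0$, we get $D_{1j}=a_1^{-2}q'(L)+q(L)=O(\omega^{-2})$ for $j=2,3$. This
proves \eqref{off}.

\emph{Step 3: conclusion.} Let $D^\flat$ be the lower right $2\times2$ block of
$D$. Put $F=\det D^\flat$ if $\bd=\be_1$, and $F=D_{11}$ if $\bd=\be_2$ or
$\be_3$. By \eqref{off}, for $\zeta=i\omega+O(\omega^{-1})$,
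\[
\det D=D_{11}\det D^\flat+O(\omega^{-4}),\qquad
|(\adj D)\,\bd|\le C(|F|+\omega^{-2}).
\]
By \eqref{Dneq} and Rouch\'e's theorem, $F$ has a zero
$\zeta_*=i\omega+O(\omega^{-1})$. There $\Delta=O(\omega^{-4})$, so
\eqref{factor} gives $|\zeta_*-\zeta_j|=O(\omega^{-7/3})$ for some $j$. Cauchy's
estimate gives $F'=O(\omega)$ in this region, and hence
$F(\zeta_j)=O(\omega^{-4/3})$. Therefore
$(\adj D(\zeta_j))\,\bd=O(\omega^{-4/3})$. This contradicts \eqref{lower},
because $r\le4$.\qed

\section{Final comments}\label{S4}
For the linear beam, three frequencies repeatedly come close together, and one
input separates them only at a high cost. A nonlinear adhesive turns boundary
loops into distributed forces, which act on every mode. Several questions
remain.
\begin{itemize}
\item \emph{Control time.} Our $T_0$ is not explicit, since it comes from a
compactness argument and from almost periodicity. We do not know the minimal
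time, or whether it depends on the parity of $p$.
\item \emph{Size and regularity of the data.} Theorem \ref{T1} is local, and
Theorem \ref{T2} concerns equilibria only. Controllability between arbitrary
large regular states remains open. We have not shown that the order $r$ in
\eqref{mr} is optimal for the nonlinear system.
\item \emph{Structural damping.} Like the controlled system of \cite{BCL},
system \eqref{sys} has no friction term in the slip equation. Our proof uses
conservation of the linear energy, most essentially in Proposition \ref{zero},
so the damped model needs a further argument.
\end{itemize}

\end{document}
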